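# The Worst-Case Price of Convexity for the Hinge Loss under Label Noise Is Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under class-conditional label noise with known rates, the unbiased estimator of the hinge loss is convex in expectation but not example by example. We ask whether some other loss, convex on every noisy example, can replace it. We allow any bounded Euclidean parameter space, any Lipschitz convex loss, and any decoder into a given convex class of linear predictors of norm at most $W$. We measure the normalized surrogate excess risk $\delta$ that guarantees clean excess hinge risk $\epsilon$. For fixed noise rates, we construct a convex surrogate with $\delta=(\epsilon/W)^{O(1/\epsilon)}$. We then show that exponential decay is unavoidable in the worst case. If either noise rate is positive, there is an efficiently separable polytope with $W\le1/\epsilon$ on which every convex surrogate has $\delta\le\exp(-\epsilon^{-\Omega(1)})$. For the Euclidean ball with radius and dimension at least $1/\epsilon$, we prove the weaker bound $\delta\le\exp(-2^{\Omega(\sqrt{\log(1/\epsilon)})})$. Without noise, or without convexity, $\delta$ is of order $\epsilon/W$.

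## 1 Introduction

Training labels are often wrong, and the best understood methods for fitting classifiers are convex. Natarajan et al. [2013] showed that, when labels are flipped at known class-dependent rates, every loss has an unbiased estimator computable from the noisy label. Their Lemma 4 shows that this estimator is convex if the loss is convex with the same second derivative for both labels. The hinge loss fails this condition, and its estimator is not convex.

They offer two remedies: minimizing the biconjugate of the empirical risk, and gradient descent with unbiased gradients. Both rest on the convexity of the *expected* corrected loss. Neither produces a loss that is convex on each example.

Is this non-convexity a defect of one estimator, or does the problem force it? One could give up unbiasedness, add auxiliary parameters, and read off the predictor by an arbitrary rule. We study what this freedom achieves. Our measure is the usual one for surrogates: the excess surrogate risk $\delta$ that guarantees excess target risk $\epsilon$. For fixed noise rates, not both zero, we prove the following.

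1. For every compact convex class that contains the origin and has radius $W$, there is a convex surrogate with $\delta=(\epsilon/W)^{O(1/\epsilon)}$ (Theorem 3). At each fixed accuracy, $1/\delta$ is polynomial in $W$.
2. For an explicit polytope of radius and dimension at most $1/\epsilon$, every convex surrogate has $\delta\le\exp(-\epsilon^{-\Omega(1)})$ (Theorem 4(a)). The worst-case value of $\log(1/\delta)$ at this radius is therefore $\epsilon^{-\Theta(1)}$.
3. For the Euclidean ball of radius and dimension about $1/\epsilon$, which is the standard SVM, $1/\delta$ exceeds every quasi-polynomial in $1/\epsilon$ (Theorem 4(b)).

The lower bounds include one-sided noise, as in learning from positive and unlabeled data. They have two restrictions. The decoder must return a member of the class. Also, they constrain excess-risk bounds, and are not sample complexity bounds for exact empirical minimization. In particular, they rule out proving a polynomial guarantee by first bounding the surrogate excess risk at a polynomial rate and then transferring that bound.

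### 1.1 Related Work

Long and Servedio [2010] showed that random label noise defeats a large family of convex potentials. Convex losses that tolerate noise include the unhinged loss [van Rooyen et al., 2015] and the corrected versions of losses with a linear odd part, such as the double hinge [du Plessis et al., 2015; Patrini et al., 2016]. These works concern functions of a single score, and they obtain convexity by replacing the hinge objective with another one. We keep the objective and enlarge the family of surrogates.

Polynomial approximation turns a kinked function of the score into a linear function in a kernel space, with a norm bound exponential in $W$ [Shalev-Shwartz et al., 2011; Goel et al., 2017]. Theorem 3 has polynomial dependence on $W$. It places the iterates of the concave–convex procedure [Yuille and Rangarajan, 2003], started from the double hinge, inside one convex loss. Our notion of calibration follows Bartlett et al. [2006]. Osokin et al. [2017] stressed that its constants, suitably normalized, can be exponential.

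Our lower bound starts from the analysis of relatively smooth functions by Bauschke et al. [2017] and Lu et al. [2018]. We use it to show that a convex noisy risk can be minimized with few adaptive rounds of access to the labels. Daniely and Feldman [2019] used a particular convex program for which one round suffices. Dagan and Feldman [2020] proved exponential lower bounds for convex linear models against one round of statistical queries, and asked about more rounds. Our instances must resist many rounds, with the marginal distribution known.

The construction borrows several ideas:

- chains of secrets, from Nemirovski [1994];
- hiding by parities, from Blum et al. [1994] and Kasiviswanathan et al. [2011];
- local variables, in the style of Sherali and Adams [1990];
- restricting polynomials to random lines, from Beaver and Feigenbaum [1990].

Section 2 fixes the setting. Section 3 gives the surrogate and Section 4 the lower bounds. All proofs are in Appendix A.

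## 2 Problem Setup and Background

Let $D$ be a distribution of pairs $(x,y)$, with $x$ in the unit ball of $\mathbb R^d$ and $y\in\{\pm1\}$. The observed label $\tilde y$ equals $-y$ with probability $\rho_y$, and $D_\rho$ denotes the law of $(x,\tilde y)$. We write
$$\lambda=1-\rho_{+1}-\rho_{-1}>0,\qquad \rho=\max(\rho_{+1},\rho_{-1}).$$
A *class* is a compact convex set $\mathcal W\subset\mathbb R^d$ that contains $0$ and lies in the ball of radius $W\ge1$ about $0$. The target is the clean hinge risk $R_D(w)=\mathbb E_D(1-y\langle w,x\rangle)_+$.

For any function $f(t,y)$, set
$$\tilde f(t,y)=\frac{(1-\rho_{-y})f(t,y)-\rho_yf(t,-y)}{\lambda}.$$
Then $\mathbb E[\tilde f(t,\tilde y)\mid y]=f(t,y)$ [Natarajan et al., 2013, Lemma 1], and $\sup|\tilde f|\le(2/\lambda)\sup|f|$. Primes on such functions denote derivatives in $t$. The Bregman divergence of a differentiable function $B$ is $\Delta_B(u,v)=B(u)-B(v)-\langle\nabla B(v),u-v\rangle$.

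**Definition 1.** A *convex surrogate* for $\mathcal W$ consists of:

- a compact convex subset $V$ of the unit ball of a Euclidean space of any finite dimension;
- a measurable loss $\psi(v,x,\tilde y)$ that is convex and 1-Lipschitz in $v\in V$;
- an arbitrary map $\mathrm{dec}:V\to\mathcal W$.

Put $\Psi_D(v)=\mathbb E_{D_\rho}\psi(v,x,\tilde y)$. The surrogate is *$(\epsilon,\delta)$-calibrated* if, for all $D$ and all $v\in V$,
$$\Psi_D(v)\le\min_V\Psi_D+\delta\quad\Longrightarrow\quad R_D(\mathrm{dec}(v))\le\min_{\mathcal W}R_D+\epsilon .$$

The surrogate may depend on $\mathcal W$, on $\epsilon$ and on the noise rates. It need not be nonnegative, unbiased or efficiently computable.

There are two baselines. Without noise, the rescaled hinge loss has $\delta=\epsilon/W$. With noise, its rescaled unbiased estimator has $\delta=\lambda\epsilon/(2W)$ and meets every requirement except convexity.

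Some normalization is needed, since scaling $\psi$ scales $\delta$. The next lemma shows that ours also covers bounded losses of moderate dimension in any geometry.

**Lemma 2.** *Suppose a surrogate on a compact convex $V\subset\mathbb R^k$ is convex, takes values in $[0,1]$, and is $(\epsilon,\delta)$-calibrated with $\delta\le1$, with no norm or Lipschitz condition. Then there is an $(\epsilon,\delta^2/(4k))$-calibrated convex surrogate in the sense of Definition 1.*

## 3 Method of Stacked Estimators

Adding $(-1-yt)_+$ to the hinge loss gives a multiple of the double hinge, whose unbiased estimator is convex. The added term can be removed iteratively, by linearizing it at the previous solution. We give each iterate its own block of variables. We then weight the blocks so that the strong convexity of each absorbs the non-convexity introduced by the next.

Let $\alpha=\epsilon/7$ and $s(u)=\alpha\log(1+e^{u/\alpha})$. Define
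$$g(t,y)=s(-1-yt),\qquad \Lambda(t,y)=s(1-yt)+g(t,y),$$
$$\mu=\frac{\alpha}{W^2},\qquad \gamma=\frac{\lambda^2\alpha^6}{8W^6},\qquad J=1+\lceil1/\alpha\rceil .$$
For $v=(w_1,\dots,w_J)\in\mathcal W^J$, write $t_j=\langle w_j,x\rangle$ and set
$$\psi(v,x,\tilde y)=\sum_{j=1}^J\gamma^{j-1}\Big[\tilde\Lambda(t_j,\tilde y)+\mu\|w_j\|^2\Big]-\sum_{j=2}^J\gamma^{j-1}\,\tilde g'(t_{j-1},\tilde y)\,t_j. \tag{1}$$
The decoder returns the average of $w_2,\dots,w_J$.

**Theorem 3.** *Let $\mathcal W$ be any class and let $\epsilon\le1/2$. After rescaling, (1) is a convex surrogate of dimension at most $8d/\epsilon$. It is $(\epsilon,\delta)$-calibrated with $\delta=(\lambda\epsilon/W)^{C/\epsilon}$, where $C$ is an absolute constant.*

## 4 Limits of Convex Surrogates

The geometric weights in (1) make $\delta$ exponentially small. Our main result shows that no other construction avoids this in general.

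**Theorem 4.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following hold whenever $\rho>0$ and $\epsilon\le\epsilon_0$.*

*(a) There is a polytope $\mathcal W\ni0$ with $d,W\le1/\epsilon$, and with a polynomial-time separation oracle, for which every $(\epsilon,\delta)$-calibrated convex surrogate satisfies*
$$\delta\le C\exp(-\rho\,\epsilon^{-c}).$$

*(b) If $\mathcal W$ is the Euclidean ball of radius $W\ge1/\epsilon$ in dimension $d\ge1/\epsilon$, then every $(\epsilon,\delta)$-calibrated convex surrogate satisfies*
$$\delta\le C\exp\big(-\rho\,2^{c\sqrt{\log(1/\epsilon)}}\big).$$

**Corollary 5.** *Fix noise rates that are not both zero. Let $\delta^*(\epsilon)$ be the supremum of those $\delta$ for which every class with $W\le1/\epsilon$ has an $(\epsilon,\delta)$-calibrated convex surrogate. Then $\log(1/\delta^*(\epsilon))=\epsilon^{-\Theta(1)}$ as $\epsilon\to0$.*

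### 4.1 Noise makes curvature predictable

If both noisy labels have probability bounded below at every point, then the curvature of $\Psi_D$ is comparable to that of a function which ignores the labels. Mirror descent with respect to that function converges linearly. We need the following inexact form of the bound of Lu et al. [2018].

**Lemma 6.** *Let $V$ be a compact convex subset of the unit ball and let $\kappa\in(0,1)$. Let $B$ and $\Psi$ be differentiable, with $B$, $B-\Psi$ and $\Psi-\kappa B$ convex. Let $v^*$ minimize $\Psi$ on $V$. Given $v_0\in V$ and arbitrary vectors $\hat g_j$, let $v_j$ minimize $\langle\hat g_j,v\rangle+\Delta_B(v,v_{j-1})$ over $v\in V$. Then for every $k\ge1$,*
$$\Psi(v_k)-\Psi(v^*)\le(1-\kappa)^k\Delta_B(v^*,v_0)+2\sum_{j=1}^k\|\hat g_j-\nabla\Psi(v_{j-1})\| .$$

Thus $O(\kappa^{-1}\log(1/\delta))$ gradients determine a $\delta$-minimizer. We now build hinge problems whose solution requires a long sequence of keys, while each gradient reveals only one new key.

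### 4.2 A hidden linear program

Let $r\ge8$ be a power of two. Let $Q$ be a prime with $r^{15}<Q\le2r^{15}$, and let $\mathbb F$ be the field with $Q$ elements. We treat two cases together.

- *Polytope case:* $m=1$ and $I=\{0,\dots,r-1\}\subset\mathbb F$.
- *Ball case:* $m=\log_2r$ and $I=\{0,1\}^m\subset\mathbb F^m$.

In both cases $|I|=r$. Put $N=Q^{2m+3}$ and $\theta=1/(16r^3)$.

**Keys.** A key is a vector $b\in\{0,1\}^I$ with exactly $r/2$ ones. The set $\mathcal A$ of keys has at least $2^{r/2}$ elements. Let $\hat b:\mathbb F^m\to\mathbb F$ be the polynomial that interpolates $b$ on $I$. It has degree less than $r$ in the polytope case, and is multilinear in the ball case.

**Features.** A *view* is a map $b\mapsto(\hat b(p),b_i,b_{i'})$, where $p\in\mathbb F^m$ and $i,i'\in I$. In the ball case we also count as a view, for each $i\in I$ and $h\in\mathbb F^m$, the map from $b$ to the univariate polynomial $\tau\mapsto\hat b(i+\tau h)$, which has degree at most $m$. A function on $\mathcal A$ is *local* if it is determined by a single view.

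Let $\mathcal G$ list the indicators of all events of the form "this view takes this value." Then
$$|\mathcal G|\le4r^2Q^{m+1}+rQ^{2m+1}\le Q^{2m+2}.$$
Put $u_b=(f(b))_{f\in\mathcal G}$ and $U=\mathrm{span}\{u_b:b\in\mathcal A\}$. For each function $f$ in the span of $\mathcal G$, there is a unique $[f]\in U$ with $\langle[f],u_b\rangle=f(b)$ for all keys $b$. It is the projection onto $U$ of any coefficient vector of $f$. Hence $f\mapsto[f]$ is linear, and $\|[f]\|\le\sqrt N\max|f|$ for local $f$.

A weight vector has the form $w=(w_0,w_1,\dots,w_{r+1})\in\mathbb R\times(\mathbb R^{\mathcal G})^{r+1}$, and its dimension is at most $N$. For $j\ge1$ we write $w_j(f)=\langle w_j,[f]\rangle$. We use the following functions of $b$, where $z\in\mathbb F$, $\zeta\in\{\pm1\}^I$, $a\in\mathcal A$, and $\mathbb E_p$ is the uniform average over $\mathbb F^m$:
$$A_{p,z}=\mathbf 1\{\hat b(p)=z\},\qquad T_{p,z,\zeta}=A_{p,z}\cdot\big(1-\langle b,\zeta\rangle^2\big),$$
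$$\bar A_a=\mathbb E_pA_{p,\hat a(p)},\qquad M_{a,i}=\mathbf 1\{b_i\ne a_i\}.$$

**The polytope.** In the polytope case, let $\mathcal P$ consist of those $w$ with all coordinates in $[0,1]$ such that, for all $j\ge1$, $w_j\in U$ and
$$w_j(\bar A_aM_{a,i})\le\theta\,w_j(1)\qquad(a\in\mathcal A,\ i\in I). \tag{2}$$
A *key sequence* is $\mathbf a=(a_1,\dots,a_{r+1})\in\mathcal A^{r+1}$, where $a_1$ is fixed once and for all. In both cases its intended solution is $w_{\mathbf a}=(1,u_{a_1},\dots,u_{a_{r+1}})$.

**Lemma 7.** *The polytope $\mathcal P$ contains $0$ and every $w_{\mathbf a}$. It has a separation oracle whose running time is polynomial in $r$ and the length of the query.*

**Constraints.** There are at most $N$ *public* constraints:
$$-w_j(f)\le0,\qquad w_j(1)-w_0\le0,\qquad w_0-w_1(\bar A_{a_1})\le0, \tag{3}$$
for $f\in\mathcal G$ and $1\le j\le r+1$. For $1\le j\le r$ there are also the constraints of *link $j$*, indexed by $(p,z,\zeta,p',z')$:
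$$w_j(T_{p,z,\zeta})-w_{j+1}(A_{p',z'})\le0. \tag{4}$$

Draw a random constraint $\omega$ as follows. With probability $1/2$ it is a uniform public constraint. Otherwise it is a link constraint with all indices, including $j$, uniform and independent. Define the vector $\xi=\xi(\omega)$ so that the left side of the constraint equals $r^2\langle w,\xi\rangle$.

Let $\chi_a(\zeta)=\prod_{i:a_i=1}\zeta_i$. Public constraints have weight $\pi_{\mathbf a}=1/4$. The constraint (4) has weight
$$\pi_{\mathbf a}=\tfrac14\Big(1-\chi_{a_j}(\zeta)\,\mathbf 1\{\hat a_{j+1}(p')\ne z'\}\Big). \tag{5}$$

The two factors of $T$ have different jobs. The factor $1-\langle a_j,\zeta\rangle^2$ is positive only where $\chi_{a_j}(\zeta)=1$, so a parity can switch off every constraint that $w_{\mathbf a}$ violates. But this factor can be very negative at wrong keys. On its own, it would let a small admixture of wrong keys release the link. The factor $A_{p,z}$ prevents this, because distinct low-degree polynomials rarely agree.

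### 4.3 From constraints to labeled examples

Let $e_0$ be the coordinate vector of $w_0$, and let $\bar x=\mathbb E_\omega[e_0+\xi]$. Define $D_{\mathbf a}$ as the following mixture.

| Probability | $x$ | $\Pr(y=+1)$ |
|---|---|---|
| $1/4$ | $e_0+\xi(\omega)$ | $\pi_{\mathbf a}(\omega)$ |
| $1/4$ | $-\bar x/2$ | $0$ |
| $1/2$ | $-e_0$ | $1/4$ |

The law of $x$ is the same for all key sequences.

**Lemma 8.** *Under $D_{\mathbf a}$ we have $\|x\|\le N$ and $R_{D_{\mathbf a}}(w_{\mathbf a})=3/4$. For every $w$,*
$$R_{D_{\mathbf a}}(w)\ge\tfrac34+\tfrac1{16}|w_0-1|+\tfrac14\,\mathbb E_\omega\big[\pi_{\mathbf a}\langle w,\xi\rangle_+\big].$$

When we apply a surrogate, we divide all examples by $N$ and multiply all weight vectors by $N$. This puts $x$ in the unit ball and changes no hinge risk.

The last two lemmas show that a good predictor must depend on the final key, while a near-minimizer of a convex surrogate need not.

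**Lemma 9.** *Let $\mathbf a$ and $\mathbf a'$ be key sequences with $a_{r+1}\ne a'_{r+1}$. Let $w$ be arbitrary in the ball case, and let $w\in\mathcal P$ in the polytope case. Then $R_{D_{\mathbf a}}(w)$ and $R_{D_{\mathbf a'}}(w)$ are not both at most $3/4+N^{-3}$.*

**Lemma 10.** *Suppose $\rho_{-1}=\rho>0$ and $\delta>16e^{-\rho(r-1)/2}+4r2^{-r/4}$. For every convex surrogate, there are keys $a_2,\dots,a_r$ and a point $v\in V$ such that $\Psi_{D_{\mathbf a}}(v)\le\min_V\Psi_{D_{\mathbf a}}+\delta$ for every choice of $a_{r+1}$.*

## 5 Conclusions and Future Work

The non-convexity of the unbiased hinge loss can be removed at any accuracy, but in the worst case only by giving up an exponential factor in calibration. In this sense, convexity in expectation is much more powerful under label noise than convexity on each example.

Three questions remain open. We do not know whether the price is fully exponential for the Euclidean ball, where our proof certifies the distance of a code by a linear program of quasi-polynomial size. We have not determined the exponent in Corollary 5. Finally, our lower bounds do not cover decoders that output nonlinear predictors.

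## A Proofs

**Proof of Lemma 2.** Work in the affine hull of $V$. By John's theorem, after an affine change of variables, $V$ lies in the unit ball and contains the concentric ball of radius $1/k$. Let $V'=(1-\delta/2)V$.

Each point of $V'$ is the center of a ball of radius $\delta/(2k)$ inside $V$. Hence $\psi$ is $(2k/\delta)$-Lipschitz on $V'$. Convexity and boundedness give $\min_{V'}\Psi_D\le\min_V\Psi_D+\delta/2$, so a $(\delta/2)$-minimizer on $V'$ is a $\delta$-minimizer on $V$. Now take the loss $\delta\psi/(2k)$ on $V'$. □

**Proof of Theorem 3.** We use the following properties of $s$: it satisfies $0\le s(u)-u_+\le\alpha$, $0\le s'\le1$, $0\le s''\le1/\alpha$ and $|s'''|\le1/\alpha^2$, and $s''$ is even.

*Convexity.* The function $\Lambda''(t,y)=s''(1-yt)+s''(1+yt)$ does not depend on $y$, so $\tilde\Lambda''=\Lambda''\ge0$. Put $K=2W/(\lambda\alpha^2)$. This bounds both $|\tilde g''|$ and $W|\tilde g'''|$, and $\gamma=\mu^2/(2K^2)$.

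Consider a direction $(h_1,\dots,h_J)$ and set $h_0=0$. At any point of $\mathcal W^J$, the second derivative of (1) in this direction is at least
$$\sum_j\gamma^{j-1}\Big[2\mu\|h_j\|^2-2K\|h_{j-1}\|\|h_j\|-K\|h_{j-1}\|^2\Big]\ \ge\ \sum_j\gamma^{j-1}\Big[\mu\|h_j\|^2-\frac{2K^2}{\mu}\|h_{j-1}\|^2\Big]\ \ge\ 0 .$$

*The noisy risk.* Define
$$P(w)=\mathbb E_D\Lambda(\langle w,x\rangle,y)+\mu\|w\|^2,\qquad G(w)=\mathbb E_D\,g(\langle w,x\rangle,y),\qquad F=P-G.$$
All three functions are convex. On $\mathcal W$ we have
$$R_D\le F\le R_D+2\alpha,\qquad 0\le P\le2F,\qquad \|\nabla G\|\le1,\qquad \nabla^2P\preceq(4/\alpha)\,\mathrm{Id}.$$
By unbiasedness, $\Psi_D(v)=\sum_j\gamma^{j-1}\Phi_j(w_j)$, where $\Phi_1=P$ and $\Phi_j(w)=P(w)-\langle\nabla G(w_{j-1}),w\rangle$ for $j\ge2$.

*Each block is nearly optimal.* Suppose $\Psi_D(v)\le\min\Psi_D+\gamma^J$. Replace $w_j$ by a minimizer of $\Phi_j$ on $\mathcal W$. Apart from term $j$, this affects only term $j+1$, which changes by at most $2W\gamma^j$. Therefore
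$$\Phi_j(w_j)\le\min_{\mathcal W}\Phi_j+3W\gamma .$$
Let $w^*$ minimize $F$ on $\mathcal W$. Compare $w_j$ with $w_j+\tau(w^*-w_j)$, where $\tau=\alpha^2/(8W^2)$. The Hessian bound gives
$$\langle\nabla\Phi_j(w_j),w^*-w_j\rangle\ge-\frac{3W\gamma}{\tau}-\frac{8\tau W^2}{\alpha}\ge-2\alpha .$$
Since $\Phi_j$ and $P$ differ by a linear function, this says that
$$\Phi_j(w_j)\le\Phi_j(w^*)-\Delta_P(w^*,w_j)+2\alpha. \tag{6}$$

*Telescoping.* For $j=1$, (6) yields $\Delta_P(w^*,w_1)\le2F(0)+2\alpha\le3$. For $j\ge2$, convexity of $G$ gives
$$G(w_j)-G(w^*)\ge\langle\nabla G(w_{j-1}),w_j-w^*\rangle-\Delta_G(w^*,w_{j-1}).$$
Combine this with (6), and use $\Delta_G\le\Delta_P$, which holds because $F$ is convex. We obtain
$$F(w_j)-F(w^*)\le\Delta_P(w^*,w_{j-1})-\Delta_P(w^*,w_j)+2\alpha .$$
Averaging over $2\le j\le J$ shows that $F(\mathrm{dec}(v))\le F(w^*)+5\alpha$. The excess hinge risk is thus at most $7\alpha=\epsilon$.

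*Rescaling.* The gradient of (1) in block $j$ has norm at most $\gamma^{j-1}(6/\lambda+2\mu W+\gamma WK)\le8\gamma^{j-1}/\lambda$. So (1) is $(10/\lambda)$-Lipschitz on a domain of radius $W\sqrt J$. After rescaling, we may take $\delta=\lambda\gamma^J/(10W\sqrt J)$. Since $J\le8/\epsilon$, the theorem follows. □

**Proof of Theorem 4.** We use Lemmas 7–10, which are proved below. The map $(x,y)\mapsto(-x,-y)$ preserves all hinge risks and exchanges the two noise rates. We may therefore assume $\rho_{-1}=\rho$.

Let $r$ be the largest power of two for which $N^3\le1/\epsilon$. In the polytope case $N=r^{O(1)}$, so $r/8\ge\epsilon^{-c}$ for small $\epsilon$. In the ball case $N=2^{O(\log^2r)}$, so $r/8\ge2^{c\sqrt{\log(1/\epsilon)}}$ for small $\epsilon$.

For (a), take $\mathcal W=N\mathcal P$. Its dimension is at most $N$ and its radius is at most $N^2$, and Lemma 7 supplies the oracle. For (b), pad the construction with zero coordinates. In both cases $\mathcal W$ contains every rescaled $w_{\mathbf a}$, so the minimum risk is at most $3/4$ by Lemma 8.

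Suppose that an $(\epsilon,\delta)$-calibrated surrogate had $\delta>16e^{-\rho(r-1)/2}+4r2^{-r/4}$. The point $v$ from Lemma 10 would decode to a predictor with risk at most $3/4+N^{-3}$ for every choice of $a_{r+1}$. This contradicts Lemma 9. Hence
$$\delta\le16e^{-\rho(r-1)/2}+4r2^{-r/4}\le Ce^{-\rho r/8}.$$
□

**Proof of Corollary 5.** Theorem 3 gives $\log(1/\delta^*)=O(\epsilon^{-1}\log(1/\epsilon))$. Theorem 4(a) gives $\log(1/\delta^*)\ge\rho\epsilon^{-c}-\log C$. □

**Proof of Lemma 6.** Write $d_j=\Delta_B(v^*,v_j)\ge0$ and $\tau_j=\|\hat g_j-\nabla\Psi(v_{j-1})\|$. First-order optimality of $v_j$ gives
$$\langle\hat g_j,v_j-v^*\rangle\le\langle\nabla B(v_j)-\nabla B(v_{j-1}),v^*-v_j\rangle=d_{j-1}-d_j-\Delta_B(v_j,v_{j-1}).$$
The hypotheses say that $\kappa\Delta_B\le\Delta_\Psi\le\Delta_B$. Since $\|v_j-v^*\|\le2$,
$$\begin{aligned}\Psi(v_j)-\Psi(v^*)&=\langle\nabla\Psi(v_{j-1}),v_j-v^*\rangle+\Delta_\Psi(v_j,v_{j-1})-\Delta_\Psi(v^*,v_{j-1})\\&\le(1-\kappa)d_{j-1}-d_j+2\tau_j .\end{aligned}$$
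The left side is nonnegative, so $d_j\le(1-\kappa)d_{j-1}+2\tau_j$. Iterate this for $j<k$, and then apply the last display with $j=k$. □

**Proof of Lemma 7.** Distinct polynomials of degree less than $r$ agree at fewer than $r$ points. Hence $\bar A_aM_{a,i}\le r/Q\le\theta$ on $\mathcal A$, which gives $w_{\mathbf a}\in\mathcal P$. Clearly $0\in\mathcal P$.

The space $U$ is the range of $\sum_bu_bu_b^\top$. Each entry of this matrix counts the 0/1 vectors of weight $r/2$ that satisfy at most six linear equations over $\mathbb F$, so it can be computed by dynamic programming. It remains to test (2) at a point that satisfies the other conditions.

Fix $j$, $i$ and the value $\beta$ of $a_i$, and put $\sigma(p,z)=w_j(A_{p,z}\mathbf 1\{b_i\ne\beta\})$. These numbers are nonnegative, and $\sum_z\sigma(p,z)\le w_j(1)$. If $w_j(1)=0$, then (2) holds. Otherwise, call $(p,z)$ *heavy* if $\sigma(p,z)\ge\theta w_j(1)/2$. There are at most $2Q/\theta$ heavy pairs. If $a$ violates (2), then the graph of $\hat a$ contains more than $\theta Q/2$ of them.

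Given $S$ distinct pairs in $\mathbb F^2$, the algorithm of Guruswami and Sudan [1999] lists, in polynomial time, all polynomials of degree at most $r$ that pass through more than $\sqrt{rS}$ of the pairs. Since $Q>r^{15}\ge8r/\theta^3$, we have $\theta Q/2>\sqrt{2rQ/\theta}$. The list therefore contains every violating key, and we test its members one by one. □

**Proof of Lemma 8.** The function $T_{p,z,\zeta}$ is a sum of $r^2+1$ local functions bounded by 1, and $\bar A_a$ is an average of such functions. Hence $\|\xi\|\le2\sqrt N$ and $\|x\|\le N$. We record three further facts.

(i) We have $|\langle w_{\mathbf a},\xi\rangle|\le1$. Indeed, at $w_{\mathbf a}$ the left side of every constraint lies in $[-r^2/4,1]$.

(ii) The vector $w_{\mathbf a}$ satisfies every constraint of positive weight. This is clear for (3). If it violates (4), then $\langle a_j,\zeta\rangle=0$ and $\hat a_{j+1}(p')\ne z'$. The first condition means that exactly $r/4$ of the signs in $\chi_{a_j}(\zeta)$ are negative. As $r/4$ is even, $\chi_{a_j}(\zeta)=1$, and the weight (5) vanishes.

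(iii) We have $\mathbb E\pi_{\mathbf a}=1/4$ and $\mathbb E[\pi_{\mathbf a}(e_0+\xi)]=\bar x/4$. Indeed, with the other indices fixed, $\xi$ has degree at most 2 in $\zeta$, while $\chi_{a_j}$ is a character of degree $r/2>2$.

If $\Pr(y=+1)=\pi$, the expected hinge loss at score $t$ is
$$1+(1-2\pi)t+\pi(t-1)_++(1-\pi)(-1-t)_+ .$$
Using (iii), the three rows of the table therefore have expected losses at least
$$1+\tfrac12\langle w,\bar x\rangle+\mathbb E\big[\pi_{\mathbf a}(w_0-1+\langle w,\xi\rangle)_+\big],\qquad 1-\tfrac12\langle w,\bar x\rangle,\qquad \tfrac12+\tfrac14|w_0-1| .$$
At $w_{\mathbf a}$, all three bounds are equalities by (i), and the expectation vanishes by (ii). This gives $R_{D_{\mathbf a}}(w_{\mathbf a})=3/4$.

For general $w$, the expectation is at least $\mathbb E[\pi_{\mathbf a}\langle w,\xi\rangle_+]-\frac14|w_0-1|$. Averaging the three bounds with weights $\frac14,\frac14,\frac12$ completes the proof. □

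**Proof of Lemma 9.** Suppose $R_{D_{\mathbf a}}(w)\le3/4+N^{-3}$, and put $\nu=32r^2/N^2$. Lemma 8 gives $|w_0-1|\le\nu$ and $\mathbb E[\pi_{\mathbf a}\langle w,\xi\rangle_+]\le4N^{-3}$. The latter has the following consequence.

(∗) Take any set of constraints of probability at least $1/(2N)$ on which $\pi_{\mathbf a}=1/4$. The conditional mean of their left sides at $w$ is at most $\nu$.

In particular, every public constraint holds up to $\nu$. Thus $w_1(\bar A_{a_1})\ge1-2\nu$ and $w_j(1)\le1+2\nu\le2$. A nonnegative local function $f$ is a combination of members of $\mathcal G$ with coefficients in $[0,\max f]$, so
$$w_j(f)\ge-N\nu\max f. \tag{7}$$

*Step 1: for all $j\ge1$, $a\in\mathcal A$ and $i\in I$,*
$$w_j(\bar A_aM_{a,i})\le2\theta+N\nu. \tag{8}$$
In the polytope case this follows from (2). In the ball case, for $h\in\mathbb F^m$ consider the local function
$$f_h(b)=\theta-M_{a,i}(b)\cdot\frac{\#\{\tau\ne0:\hat b(i+\tau h)=\hat a(i+\tau h)\}}{Q-1}.$$
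If $b_i\ne a_i$, the polynomial $\tau\mapsto(\hat b-\hat a)(i+\tau h)$ is nonzero at $0$, so it has at most $m$ roots. As $m/(Q-1)\le\theta$, we get $0\le f_h\le1$. For fixed $\tau\ne0$ and uniform $h$, the point $i+\tau h$ is uniform. Hence $\mathbb E_hf_h=\theta-\bar A_aM_{a,i}$. Applying (7) to each $f_h$ and averaging proves (8).

*Step 2: wrong keys contribute little.* Define
$$q_a(b)=\mathbb E_\zeta\big[\langle b,\zeta\rangle^2\ \big|\ \langle a,\zeta\rangle=0\big].$$
On the conditioning event, $\langle b,\zeta\rangle=\langle b-a,\zeta\rangle$. So $q_a(b)=\sum_{i,i'}C_{ii'}(b_i-a_i)(b_{i'}-a_{i'})$ with $|C_{ii'}|\le1$. For each $p,i,i'$, the function
$$A_{p,\hat a(p)}(b)\,\big[M_{a,i}(b)-C_{ii'}(b_i-a_i)(b_{i'}-a_{i'})\big]$$
is local and takes values in $[0,2]$. Apply (7) to it, average over $p$, and sum over $i,i'$. Together with (8), this gives
$$w_j(\bar A_aq_a)\le r\sum_iw_j(\bar A_aM_{a,i})+2r^2N\nu\le\frac1{8r}+3r^2N\nu. \tag{9}$$

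*Step 3: following the chain.* Fix $j\le r$ and $p'\in\mathbb F^m$. Consider the constraints of link $j$ with this $p'$ and with
$$z=\hat a_j(p),\qquad\langle a_j,\zeta\rangle=0,\qquad z'=\hat a_{j+1}(p').$$
They have weight $1/4$. Since $\Pr(\langle a_j,\zeta\rangle=0)\ge1/r$, their total probability is at least $1/(2r^2Q^{m+2})\ge1/(2N)$. The conditional mean of $T_{p,z,\zeta}$ on this set is $\bar A_{a_j}(1-q_{a_j})$. By (∗) and (9),
$$w_{j+1}\big(A_{p',\hat a_{j+1}(p')}\big)\ge w_j(\bar A_{a_j})-\frac1{8r}-4r^2N\nu .$$
The average of the left side over $p'$ is $w_{j+1}(\bar A_{a_{j+1}})$. By induction on $j$, for every $p'$,
$$w_{r+1}\big(A_{p',\hat a_{r+1}(p')}\big)\ge1-2\nu-\tfrac18-4r^3N\nu\ge\tfrac34. \tag{10}$$
The last inequality uses $N\ge r^{75}$.

*Step 4: two final keys.* Suppose that $R_{D_{\mathbf a'}}(w)\le3/4+N^{-3}$ as well. Choose $p'$ at which $z=\hat a_{r+1}(p')$ and $z'=\hat a'_{r+1}(p')$ differ. The function $1-A_{p',z}-A_{p',z'}$ is local with values in $\{0,1\}$. By (7), and by (10) for both sequences, $w_{r+1}(1)\ge3/2-N\nu$. This contradicts $w_{r+1}(1)\le1+2\nu$. □

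**Proof of Lemma 10.** *Smoothing.* Extend each $\psi(\cdot,x,\tilde y)$ to the whole space by $v\mapsto\min_{u\in V}\{\psi(u,x,\tilde y)+\|v-u\|\}$. Then convolve it with a smooth density supported in the ball of radius $\delta/4$. The new loss is smooth, convex and 1-Lipschitz, and is within $\delta/4$ of the old one on $V$. It suffices to find a common $(\delta/2)$-minimizer for the new loss, which we still call $\psi$.

*Curvature.* In every row of the table, the clean label is $+1$ with some probability $\pi\le1/2$. The noisy label is then $+1$ with probability $\rho+\lambda\pi\in[\rho,1]$. It is $-1$ with probability $1-\rho-\lambda\pi\in[(1-\rho)/2,\,1-\rho]$. Define
$$B(v)=\mathbb E_x\big[\psi(v,x,+1)+(1-\rho)\,\psi(v,x,-1)\big],\qquad\kappa=\rho/2 .$$
The function $B$ is the same for all key sequences. Both $B-\Psi_{D_{\mathbf a}}$ and $\Psi_{D_{\mathbf a}}-\kappa B$ are nonnegative combinations of convex functions. Since $B$ is 2-Lipschitz, $\Delta_B\le8$ on $V\times V$.

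*Unknown keys have small gradients.* By (5),
$$\Psi_{D_{\mathbf a}}=\Psi_0+H_1+\dots+H_r .$$
Here $\Psi_0$ is the same for all key sequences, and
$$H_i(v)=-\frac{\lambda}{32r}\,\mathbb E_{p,z,\zeta,p',z'}\Big[\chi_{a_i}(\zeta)\,\mathbf 1\{\hat a_{i+1}(p')\ne z'\}\,\big(\psi(v,x,+1)-\psi(v,x,-1)\big)\Big],$$
where $x$ is the example of link $i$ with these indices. So $H_i$ depends only on the keys $a_i$ and $a_{i+1}$.

Let $\Gamma=\frac12\nabla_v\big(\psi(v,x,+1)-\psi(v,x,-1)\big)$, which has norm at most 1, and put
$$\beta_i(a,v)=\mathbb E_{p,z,p',z'}\big\|\mathbb E_\zeta[\chi_a(\zeta)\Gamma]\big\| .$$
Then $\|\nabla H_i(v)\|\le\beta_i(a_i,v)/r$, whatever $a_{i+1}$ is. The characters $\chi_a$ are orthonormal, so Bessel's inequality, applied to each coordinate of $\Gamma$, gives $\sum_{a\in\mathcal A}\|\mathbb E_\zeta[\chi_a\Gamma]\|^2\le1$. For fixed $v$ and a uniform key $a$, it follows that
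$$\mathbb E_a\,\beta_i(a,v)\le|\mathcal A|^{-1/2}\le2^{-r/4}. \tag{11}$$

*One key per step.* Run the iteration of Lemma 6 for $r-1$ steps from a fixed $v_0$, with a fixed rule for ties, using
$$\hat g_j=\nabla(\Psi_0+H_1+\dots+H_j)(v_{j-1}).$$
By induction, $v_j$ depends only on $a_1,\dots,a_{j+1}$. In particular, $v_{r-1}$ does not depend on $a_{r+1}$. The total gradient error is at most
$$Z=\frac1r\sum_{j=1}^{r-1}\ \sum_{i=j+1}^{r}\beta_i(a_i,v_{j-1}),$$
and $Z$ does not depend on $a_{r+1}$ either.

Draw $a_2,\dots,a_r$ independently and uniformly from $\mathcal A$. For $i>j$, the key $a_i$ is independent of $v_{j-1}$. So (11) gives $\mathbb EZ\le r2^{-r/4}$. Fix keys for which $Z\le r2^{-r/4}$. Lemma 6 now shows that, for every $a_{r+1}$,
$$\Psi_{D_{\mathbf a}}(v_{r-1})-\min_V\Psi_{D_{\mathbf a}}\le8e^{-\rho(r-1)/2}+2r2^{-r/4}<\delta/2 .$$
□
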